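\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\pent}{\mathsf{pEnt}}
\newcommand{\mult}{\mathsf{mult}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\oc}{\mathit{overcount}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Img}{\mathit{Img}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\decode}{\mathbf{decode}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vz}{\mathbf{z}}

\title{Proving Count Preservation for Supported Cofola Programs\\ by Breaking Ties}
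\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A translation of a counting problem must keep the number of solutions intact, even when it represents each solution many times. Wang, Pu, Zhou, Wang, and Ku\v{z}elka compile their counting language Cofola into weighted first-order model counting (WFOMC). They prove that the compiler returns the exact count of every program in a supported fragment, provided that its static analysis is sound, its preprocessing preserves solutions, and its backend is exact. We give a simpler proof of this theorem, for the same compiler and under the same hypotheses. One change of variables shows that the compiled instance describes a solution together with the outcome of a few sorts. The decoder divides by the number of ways to break ties in those sorts, so each solution contributes one. The argument needs no induction over partial representations and no relabelling-invariance result, and it treats sequences and partitions in a single count.
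\end{abstract}

\section{Introduction}

A combinatorial counting problem describes a family of finite structures and asks for its size. Handing such a problem to a solver is delicate, because natural encodings record details that the problem regards as irrelevant. Two small problems show how this happens.
\begin{problem}\label{p:pairs}
In how many ways can four of five club members be selected and divided into two unnamed pairs?
\end{problem}
\begin{problem}\label{p:noon}
How many arrangements of the letters of NOON keep the two copies of O apart?
\end{problem}
\noindent Problem~\ref{p:pairs} has $15$ solutions. An encoding with one predicate per pair sees $30$, since it knows which pair comes first. Problem~\ref{p:noon} has $3$ solutions. An encoding that linearly orders four position constants, followed by the two letters, sees $144$.

Wang et al.~\cite{cofola} introduced the language Cofola for problems of this kind. Their compiler turns a program into instances of weighted first-order model counting (WFOMC) with polynomial weights, and a decoder removes the overcounting. Their main theorem~\cite[Theorem~2]{cofola} says that the result is exact for every supported program, assuming sound analysis, solution-preserving preprocessing, and exact model counting.

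Their proof, the only one we know of, works on three levels: weighted representations, labelled structures, and solutions. It counts the fibres between the first two levels by an induction that extends partial representations one declaration at a time. It counts the fibres between the last two separately, using an invariance result for relabelling the parts of a partition.

We observe that every redundancy in the encoding is a \emph{tie in a sort}. In Problem~\ref{p:pairs}, the parts are sorted by size and the two pairs tie, which gives $2!$. In Problem~\ref{p:noon}, the domain is sorted with positions before letters, which gives $4!\,2!$. Once the outcomes of these sorts are attached to a solution, the program and its encoding become two conjunctions in the same variables. They can then be compared one conjunct at a time, with no counting along the way.

This paper makes two contributions.
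\begin{itemize}
\item \textbf{A shorter proof of count preservation.} We derive the theorem, under its three original hypotheses, from one bijection and one count of ties (Section~\ref{sec:proof}). No earlier result is used as a black box.
\item \textbf{The optional encodings.} Under the same hypotheses, we cover direct tuple choices, the singleton encoding, and exchangeable bag factorization wherever they apply (Section~\ref{sec:variants}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:language}--\ref{sec:rules} restate the language and compiler of~\cite{cofola} and contain nothing new. The whole proof of the theorem is in Section~\ref{sec:proof}. Section~\ref{sec:variants} treats the optional encodings, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Notation}

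A \emph{bag} over a finite set $D$ of entities is a function $u\colon D\to\mathbb N$, with size $|u|=\sum_e u(e)$ and support $\Supp(u)=\{e:u(e)>0\}$. We identify a set with its $0/1$ bag. Arithmetic and comparisons on bags are pointwise. The \emph{content} of a list is the bag of its entries. A \emph{composition} of $u$ into $n$ parts is a list of $n$ bags with sum $u$, and a \emph{partition} is a multiset of $n$ bags with sum $u$. Empty parts are allowed. If $u$ is a set, its parts are disjoint sets.

\subsection{Symbolic Weighted First-Order Model Counting}

A sentence $\Gamma$ over a finite domain $\Delta$ may contain first-order formulas, constraints on predicate cardinalities, and \emph{evidence}, which fixes a unary predicate to a given set. It may also contain the axiom $\mathit{Linear}(L,\Pred)$, which makes $L$ a reflexive total order on $\Delta$ and $\Pred(x,y)$ the relation ``$y$ immediately follows $x$''. Each predicate $R$ has a polynomial weight $w(R)$, equal to $1$ unless stated otherwise. False atoms always have weight $1$ here. The \emph{weight} of a model $\omega$ is thus $\prod_R w(R)^{|\omega_R|}$, where $\omega_R$ is the relation interpreting $R$. The WFOMC polynomial $f$ is the sum of the weights of all models of $\Gamma$.

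\section{The Cofola Language and Counting Semantics}\label{sec:language}

A program consists of declarations and constraints. A declaration either lists a set or bag, in which case it is an \emph{initializer}, or builds an object from earlier sets and bags.
\begin{itemize}
\item \textbf{Sets and bags} are declared as in Table~\ref{tab:bags}. Binary operations and comparisons take operands of one type, which for \code{++} must be bags. The constructor \code{choose\_replace} takes a set to a bag, \code{supp} takes a bag to a set, and the others preserve the type. Both kinds of choice may prescribe a size.
\item \textbf{Lists} are declared by \code{tuple(u)} or \code{sequence(u)}, and range over the lists with content $u$. Forms such as \code{choose\_tuple} abbreviate a choice followed by a list declaration.
\item \textbf{Groupings} are declared by \code{compose(u,n)} or \code{partition(u,n)}. The parts of a composition \code{C} can be used elsewhere as \code{C[i]}. The parts of a partition have no names.
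\end{itemize}
An \emph{atom} is a test from Table~\ref{tab:bags} or~\ref{tab:lists}, or a comparison of an integer linear combination of numerical terms with a constant. The numerical terms are sizes $|v|$, bag multiplicities $v(e)$, and the counts in Table~\ref{tab:lists}. The length of a list is the size of its source. A constraint is a Boolean combination of atoms or a \emph{part-wise statement} \code{c for p in G}. The latter holds when every part $p$ of the grouping $G$ satisfies $c$. Here $c$ is a possibly negated atom that may apply deterministic operations to $p$ and to declared objects. As in~\cite[Appendix~B.4]{cofola}, part-wise statements occur only as conjuncts.

A \emph{solution} gives a value to every declared object so that all declarations and constraints hold. We write $\Sol(P)$ for the set of solutions of a program $P$. The answer to $P$ is $|\Sol(P)|$.

\section{The Compilation Pipeline}\label{sec:pipeline}

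The compiler gives each grouping into $n$ parts $n$ \emph{slots} $g_1,\dots,g_n$, which have the type of its source. It reads \code{C[i]} as a name for a slot. It copies each part-wise statement once per slot, adding declarations for the subexpressions. We call all the resulting sets and bags \emph{collections}. The pipeline has four stages.
\begin{enumerate}
\item \textbf{Preprocess.} Simplify the program and compute an analysis record, or report $\bot$ and return $0$.
\item \textbf{Expand.} Make one branch for each truth assignment to the atoms that satisfies the Boolean constraints, keeping the part-wise statements in every branch. For each list of unknown length, branch on every length up to its recorded bound, and impose that length.
\item \textbf{Split.} Divide each branch into connected components, where objects are linked if they occur in a common declaration or constraint.
\item \textbf{Count.} Preprocess each component again. Its value is $0$ on $\bot$, and otherwise the decoded WFOMC of its encoding. Multiply the values within each branch and add over the branches.
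\end{enumerate}

The \emph{record} contains upper bounds on sizes, upper bounds $\mult_v(e)$ on multiplicities, and exact sizes where known. The exact sizes include all prescribed sizes and, in a component, all list lengths. The record also gives each collection a set $\pent(v)$ of potential entities, computed as follows~\cite[Appendix~B.1]{cofola}. An initializer takes its listed entities. The operations \code{+} and \code{++} take the union of their operands' sets, \code{\&} takes the intersection, and \code{-} takes the set of its left operand. Every other collection takes the set of its source.

\begin{definition}[Supported programs and sound records]
A valid, well-typed program is \emph{supported} if the recorded bounds on list lengths and bag multiplicities are finite and each component has at most one sequence. A record is \emph{sound} if it holds in every solution, whichever way the parts of each partition are placed in its slots.
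\end{definition}
\noindent The second notion is what~\cite{cofola} calls soundness on labelled assignments before canonical selectors are imposed.

\section{Encoding Rules}\label{sec:rules}

The encoder maps a component to a sentence $\Gamma$, a domain $\Delta$, weights in indeterminates $\vz$, and a set $A$ of conditions on exponent vectors. The domain consists of the entities and, for each tuple or bag-sourced sequence $v$ of length $k$, a set $I_v$ of $k$ fresh constants fixed by evidence. For each entity $e$, evidence fixes a predicate $R_e$ to $\{e\}$.

We write $\#x\,\varphi$ or $\#xy\,\varphi$ for a \emph{counter}. This is the exponent of an indeterminate that weights a single predicate, which is either $\varphi$ itself or a new predicate defined to be equivalent to $\varphi$. Conditions on counters belong to $A$.

\subsection{Sets and Bags}

Each collection $v$ has a unary predicate $R_v$. For each non-initialized bag $v$ and each $e\in\pent(v)$, the encoder adds
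\[
\forall x\,\bigl(B_{v,e}(x)\leftrightarrow R_v(x)\land R_e(x)\bigr),
\qquad
w(B_{v,e})=\sum_{j=1}^{\mult_v(e)}z_{v,e}^{\,j},
\]
with a fresh indeterminate $z_{v,e}$, whose exponent we call $\mu_{v,e}$. For an initialized bag, $\mu_{v,e}$ is the listed multiplicity. For $e\notin\pent(v)$, it is $0$.

\begin{table}[t]
\centering\small
\caption{Statements about collections. Predicates shown without an argument are applied to a universally quantified variable. On bags, the rows marked $\dagger$ also produce exponent conditions.}
\label{tab:bags}
\smallskip
\begin{tabular}{@{}lllc@{}}
\toprule
Statement & Meaning & Formula in $\Gamma$ & \\
\midrule
\code{v = set(...)}, \code{bag(...)} & $v$ is as listed & evidence fixes $R_v$ to the support & \\
\code{v = choose(u)} & $v\le u$ & $R_v\to R_u$ & $\dagger$\\
\code{v = choose\_replace(u)} & $\Supp(v)\subseteq u$ & $R_v\to R_u$ & \\
\code{v = supp(u)} & $v=\Supp(u)$ & $R_v\leftrightarrow R_u$ & \\
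\code{v = u + t} & $v=\max(u,t)$ & $R_v\leftrightarrow R_u\lor R_t$ & $\dagger$\\
\code{v = u \& t} & $v=\min(u,t)$ & $R_v\leftrightarrow R_u\land R_t$ & $\dagger$\\
\code{v = u - t} & $v=\max(u-t,0)$ & sets: $R_v\leftrightarrow R_u\land\neg R_t$;\quad bags: $R_v\to R_u$ & $\dagger$\\
\code{v = u ++ t} & $v=u+t$ & $R_v\leftrightarrow R_u\lor R_t$ & $\dagger$\\
slots of a grouping of $u$ & $g_1+\dots+g_n=u$ & $R_u\leftrightarrow\bigvee_i R_{g_i}$;\quad sets also: $\bigwedge_{i<j}\neg(R_{g_i}\land R_{g_j})$ & $\dagger$\\
\midrule
\code{e in u} & $u(e)>0$ & $R_u(e)$ & \\
\code{u disjoint t} & $\min(u,t)=0$ & $\neg(R_u\land R_t)$ & \\
\code{u subset t} & $u\le t$ & $R_u\to R_t$ & $\dagger$\\
\code{u == t} & $u=t$ & $R_u\leftrightarrow R_t$ & $\dagger$\\
\bottomrule
\end{tabular}
\end{table}

Each statement contributes its formula from Table~\ref{tab:bags}. A marked statement about bags also puts its \emph{meaning} into $A$, written in terms of $\mu$. A declaration does so at each potential entity of its result, and a comparison does so at each entity of $\pent(u)\cap\pent(t)$. A negated \code{subset} or \code{==} between bags instead requires in $A$ that the meaning fail somewhere in $\pent(u)\cup\pent(t)$. Every other negated atom, here and below, is encoded by negating its encoding.

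The term $|v|$ is encoded as $\#x\,R_v(x)$ for a set and as $\sum_e\mu_{v,e}$ for a bag, and $v(e)$ is encoded as $\mu_{v,e}$. Linear comparisons go into $A$ term by term. A choice with a recorded exact size receives the corresponding size equation.

\subsection{Tuples and Sequences}

A list $v$ with source $u$ is stored on a subset of $\Delta$, its \emph{places}. A formula $M_X(x)$ is meant to say that $x$ is a place whose entry lies in $X$, where $X$ is an entity or a collection.
\begin{itemize}
\item \textbf{Tuple.} The places are the constants of $I_v$, numbered from $0$, and evidence fixes $\mathit{Idx}_i$ to the $i$th. A fresh binary predicate $F$ satisfies $F\subseteq I_v\times R_u$, $\forall x\exists y\,(I_v(x)\to F(x,y))$, and $|F|=|I_v|$. Let $\Img(y)\leftrightarrow\exists x\,F(x,y)$ and $M_X(x)\leftrightarrow\exists y\,(F(x,y)\land R_X(y))$. For a set $u$, the encoder requires $|\Img|=|F|$ and $R_u\subseteq\Img$. For a bag $u$, it requires $\#x\,M_e(x)=\mu_{u,e}$ for each $e\in\pent(u)$.
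\item \textbf{Sequence over a set.} The places are the elements of $R_u$, and $M_X(x)\leftrightarrow R_u(x)\land R_X(x)$.
\item \textbf{Sequence over a bag.} The places are the constants of $I_v$. Fresh unary predicates $\Pos_e$, for $e\in\pent(u)$, are required to be disjoint with union $I_v$ and to satisfy $\#x\,\Pos_e(x)=\mu_{u,e}$. Let $M_X(x)\leftrightarrow I_v(x)\land\bigvee_e\bigl(\Pos_e(x)\land\exists y\,(R_e(y)\land R_X(y))\bigr)$.
\end{itemize}
For either kind of sequence, $\Gamma$ contains $\mathit{Linear}(L,\Pred)$ and requires every place to precede every other element of $\Delta$. Table~\ref{tab:lists} gives the encodings of the tests and counts.

\begin{table}[t]
\centering\small
\caption{Tests and counts for a tuple \code{T} or a sequence \code{S} with value $[a_0,\dots,a_{k-1}]$. In the middle column, $X$ and $Y$ stand for their sets of entities. We abbreviate $M_X(x)\land M_Y(y)$ to $N(x,y)$.}
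\label{tab:lists}
\smallskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
Expression & Meaning & Encoding\\
\midrule
\code{T[i] in X}, \code{T[i] == X} & $i<k$ and $a_i\in X$ & $\forall x\forall y\,(\mathit{Idx}_i(x)\land F(x,y)\to R_X(y))$; false if $i\ge k$\\
\code{e in T} & some $a_i$ equals $e$ & $\Img(e)$\\
\code{T.count(X)} & $|\{i:a_i\in X\}|$ & $\#x\,M_X(x)$\\
\code{T.dedup\_count(X)} & $|\{a_0,\dots,a_{k-1}\}\cap X|$ & $\#y\,(\Img(y)\land R_X(y))$\\
\midrule
\code{together(X) in S} & at most one position starts a run of entries from $X$ & $\#x\,\bigl(M_X(x)\land\neg\exists y\,(M_X(y)\land\Pred(y,x))\bigr)\le1$\\
\code{(X < Y) in S} & $a_i\in X,\ a_j\in Y\Rightarrow i<j$ & $\forall x\forall y\,(N(x,y)\to L(x,y)\land x\ne y)$\\
\code{S.count((X,Y))} & number of $i$ with $(a_i,a_{i+1})\in X\times Y$ & $\#xy\,(\Pred(x,y)\land N(x,y))$\\
\code{(X,Y) in S} & the count above is positive & $\exists x\exists y\,(\Pred(x,y)\land N(x,y))$\\
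\code{S.count(next\_to(X,Y))} & number of $i$ with $(a_i,a_{i+1})$ in $X\times Y$ or $Y\times X$ & $\#xy\,\bigl(\Pred(x,y)\land(N(x,y)\lor N(y,x))\bigr)$\\
\code{next\_to(X,Y) in S} & the count above is positive & $\exists x\exists y\,\bigl((\Pred(x,y)\lor\Pred(y,x))\land N(x,y)\bigr)$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Partitions and Decoding}

For a set partition, $A$ requires the slot sizes $\#x\,R_{g_i}(x)$ to be nondecreasing in $i$. For a bag partition, it requires the vectors $(\mu_{g_i,e})_e$ to be lexicographically nondecreasing, under a fixed order of the entities. Compositions receive no such condition.

Let $r_{g,m}(\vd)$ be the number of slots of the set partition $g$ that have size $m$ according to the exponent vector $\vd$. Put
\[
q(\vd)=\prod_g\prod_{m\ge1}r_{g,m}(\vd)!\,,
\qquad
\oc=\begin{cases}
1&\text{if there is no sequence,}\\
(|\Delta|-k)!&\text{for a sequence of length $k$ over a set,}\\
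k!\,(|\Delta|-k)!&\text{for a sequence of length $k$ over a bag.}
\end{cases}
\]
Given the WFOMC polynomial $f=\sum_{\vd}c_{\vd}\vz^{\vd}$, the decoder returns
\[
\decode(f)=\sum_{\vd\models A}\frac{c_{\vd}}{\oc\cdot q(\vd)}.
\]

\section{Count Preservation}\label{sec:proof}

Fix a preprocessed component $Q$ of a supported program, with a sound record. We show that its encoding stores a solution, the outcome of a few sorts, and nothing else.

\begin{definition}[Sorting]\label{def:sorting}
A \emph{sorting} of $s\in\Sol(Q)$ consists of the following listings, each in nondecreasing order of a key.
\begin{itemize}
\item For each partition, a listing of its parts. The key of a set is its size. The key of a bag is its multiplicity vector, ordered lexicographically.
\item If $Q$ has a sequence $v$, a listing of $\Delta$. Over a set, the key of an element is its position in $s(v)$, or $\infty$ if it does not occur there. Over a bag, the key is $0$ on $I_v$ and $1$ elsewhere.
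\end{itemize}
\end{definition}

Write $q(s)$ for the product $q$ computed from the part sizes of $s$.

\begin{lemma}[Counting ties]\label{lem:ties}
Every solution $s$ has exactly $\oc\cdot q(s)$ sortings.
\end{lemma}
\begin{proof}
Only the order of tied items is free. A tie among $r$ distinct items can be listed in $r!$ ways, and a tie among identical items in one way. The nonempty parts of a set partition are disjoint, hence distinct, and they give $q(s)$. Empty parts are identical, and so are tied parts of a bag partition. The ties in $\Delta$ form one class of size $|\Delta|-k$ over a set, and two classes of sizes $k$ and $|\Delta|-k$ over a bag. They give $\oc$.
\end{proof}

Call a pair $(\omega,\vd)$ \emph{accepted} if $\omega\models\Gamma$, $\vd\models A$, and $\vz^{\vd}$ occurs in the weight of $\omega$. Each indeterminate belongs to one predicate, and each $B_{v,e}$ has at most one true atom. The weight of a model is therefore a sum of distinct monomials. They are those in which every counter equals the number it counts and every exponent $\mu_{v,e}$ satisfies
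\begin{equation}\label{eq:link}
\mu_{v,e}\le\mult_v(e),\qquad \mu_{v,e}>0\iff R_v(e).
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\decode(f)=\sum_{(\omega,\vd)\text{ accepted}}\frac{1}{\oc\cdot q(\vd)}.
\end{equation}

\begin{lemma}[Change of variables]\label{lem:change}
The accepted pairs $(\omega,\vd)$ correspond bijectively to the pairs $(s,\sigma)$ in which $s\in\Sol(Q)$ and $\sigma$ is a sorting of $s$. Corresponding pairs satisfy $q(\vd)=q(s)$.
\end{lemma}
\begin{proof}
Regard acceptance as a system of conditions whose unknowns are the predicates and the exponents. The counters, $\Pred$, and the auxiliary predicates fixed by evidence or by a definition are functions of the other unknowns, so we substitute them away. This leaves $R_v$ and $\mu_{v,e}$ for the collections, and $F$, $\Pos_e$, and $L$ for the lists. We rewrite these in turn, and every step is reversible.

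\emph{Collections.} Read in declaration order, the formulas of Table~\ref{tab:bags} force $R_v\subseteq\pent(v)$. So, by~\eqref{eq:link}, choosing $R_v$ and the $\mu_{v,e}$ is the same as choosing a bag $v$ that respects $\pent(v)$ and $\mult_v$, with support $R_v$ and multiplicities $\mu_{v,e}$. A set $v$ is just $R_v$. The encoded terms $|v|$ and $v(e)$ then have their intended values.

In these variables, each encoded row of Table~\ref{tab:bags} is equivalent to its meaning. For sets and for unmarked rows, the formula restates the meaning. For a marked row about bags, the meaning implies the formula, and $A$ restates the meaning except at the entities it skips. At a skipped entity, both sides of a declaration are $0$, by the definition of $\pent$. In a comparison, one side is $0$ there, and then the formula is equivalent to the meaning. A negated bag comparison skips only entities at which both sides are $0$.

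\emph{Lists.} For a tuple, each place has an $F$-successor and $|F|=|I_v|$, so each has exactly one. Thus $F$ is a list with entries in $\Supp(u)$, and the remaining requirements say that its content is $u$. For a sequence, read the places in the order $L$. The entry at a place $x$ is $x$ itself over a set, and the unique $e$ with $\Pos_e(x)$ over a bag. In both cases, the requirements say that this list has content $u$ and that the places come first in $L$. The latter means that $L$ is sorted by the key of Definition~\ref{def:sorting}. Conversely, the list and $L$ determine the $\Pos_e$.

In all three cases, $M_X$ holds exactly at the places whose entry lies in $X$. In the sequence rows of Table~\ref{tab:lists}, every variable is guarded by $M_X$ or $M_Y$, so it ranges over places. The places form an initial segment, so on them $L$ and $\Pred$ are the order and the successor relation of positions. Each encoding in Table~\ref{tab:lists} therefore transcribes its meaning.

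\emph{The rewritten system.} An accepted pair is thus the same as a choice of values for the collections and lists, and of $L$ if present, such that
\begin{enumerate}
\item[(a)] all declarations and constraints hold, with part-wise statements copied to the slots;
\item[(b)] the slots of each partition, and the order $L$, are sorted by their keys;
\item[(c)] the recorded facts that the encoder imposes hold.
\end{enumerate}
Take each composition to be the list of its slots, and each partition to be their multiset. The copied subexpressions are determined by the other values, and the copies of a part-wise statement all hold exactly when every part passes its test. Hence (a) and (b) describe precisely a solution $s$ with one of its sortings. Condition (c) is then automatic, because the record is sound. Finally, the slot sizes are the part sizes, so $q(\vd)=q(s)$.
\end{proof}

\begin{proposition}[Correctness for a component]\label{prop:component}
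If $Q$ is a preprocessed component of a supported program, its record is sound, and $f$ is the exact WFOMC polynomial of its encoding, then $\decode(f)=|\Sol(Q)|$.
\end{proposition}
\begin{proof}
By~\eqref{eq:sum} and Lemma~\ref{lem:change}, each sorting of a solution $s$ contributes $1/(\oc\cdot q(s))$ to $\decode(f)$, and nothing else contributes. By Lemma~\ref{lem:ties}, the contributions for $s$ add up to $1$.
\end{proof}

\begin{theorem}[Correctness of the compiler; Wang et al.~\cite{cofola}]\label{thm:main}
Let $P$ be a supported Cofola program. Assume that
\begin{enumerate}
\item[(i)] every analysis record is sound;
\item[(ii)] preprocessing preserves solutions up to uniquely recoverable deterministic values, so that it keeps their number and reports $\bot$ only when there are none;
\item[(iii)] every WFOMC call returns the exact polynomial.
\end{enumerate}
Then the pipeline of Section~\ref{sec:pipeline} returns $|\Sol(P)|$.
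\end{theorem}
\begin{proof}
By (ii), we may replace $P$ by its preprocessed form. A solution determines the truth value of every atom and the length of every list, and by (i) the lengths are within their bounds. It therefore lies in exactly one branch. Conversely, every solution of a branch solves $P$. The components of a branch share no object or constraint, so the solutions of the branch form the Cartesian product of theirs. By (i)--(iii) and Proposition~\ref{prop:component}, the value computed for each component is its number of solutions. The sum of the products is thus $|\Sol(P)|$.
\end{proof}

\begin{example}
Problem~\ref{p:noon} is the program \code{u = bag(N: 2, O: 2)}, \code{S = sequence(u)}, \code{(O,O) not in S}. Its solutions are NONO, ONNO, and ONON. The domain has four constants of key $0$ and two letters of key $1$, so each solution has $4!\,2!=48$ sortings. The decoder returns $144/48=3$.
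\end{example}

\section{Optional Encodings and Bag Factorization}\label{sec:variants}

The encoder of~\cite{cofola} may replace some of the rules above by three shortcuts.

\paragraph{Direct tuple choice.} For a set $u$, the declaration \code{T = choose\_tuple(u,k)} hides a chosen collection $v$. The encoder may omit $v$ and require $F$ to be an injective function from $I_T$ to $R_u$. For \code{choose\_replace\_tuple}, it allows any function.

\paragraph{Singleton encoding.} Let $H$ be a set of entities on which every bag has a recorded multiplicity bound of at most $1$. Suppose also that each bag is $0/1$-valued on $H$ as soon as its declaration and all earlier ones hold. The encoder may then drop the indeterminates $z_{v,e}$ for $e\in H$ and use the formulas for sets on $H$, with disjunction for \code{++}. A size, or a search for an entity violating a comparison, takes its share on $H$ from a counter.

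\paragraph{Exchangeable bag factorization.} Suppose a component declares only sets and bags. Take disjoint classes of entities, such that the members of a class $G$ have equal multiplicities in each initializer and equal recorded bounds in each other object. Suppose each constraint is an unnegated \code{subset} or \code{==}, or a linear comparison that names no member of a class. Let $\Omega_G$ be the set of vectors $(a_v)_v$ of multiplicities of one member of $G$ that obey these bounds and satisfy, at that entity, the meanings in Table~\ref{tab:bags} of the component's statements. This set is the same for all members. The encoder applies the ordinary rules outside the classes and makes each non-initialized $R_v$ false on them. For each class, it adds a predicate fixed to $G$, with weight
\[
f_G=\sum_{(a_v)\in\Omega_G}\ \prod_v z_{v,G}^{\,a_v}.
\]
The product runs over the non-initialized objects whose sizes are constrained, and the exponent of $z_{v,G}$ is added to the encoding of $|v|$.

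\begin{proposition}[Correctness with the optional encodings]
Theorem~\ref{thm:main} remains true, under the same hypotheses, when the encoder uses these shortcuts under the conditions just stated.
\end{proposition}
\begin{proof}
It suffices to recover Proposition~\ref{prop:component}.

In a direct tuple choice, $v$ is the content of $T$ and so is determined by it. The two declarations together say that $T$ has $k$ entries from $u$, distinct unless replacement is allowed. This is what the conditions on $F$ say, so Lemma~\ref{lem:change} still holds.

In the singleton encoding, read the multiplicity of $e\in H$ as the truth value of $R_v(e)$. Where $z_{v,e}$ is kept, its exponent equals this value by~\eqref{eq:link}. On $0/1$ values the formulas for sets are exact, except that disjunction differs from \code{++} when both operands contain $e$. This happens in no solution, by the choice of $H$. If it happened in an accepted pair, consider the first such declaration. All earlier declarations hold, and the true sum would satisfy this one with multiplicity $2$ at $e$, again contradicting the choice of $H$. So Lemma~\ref{lem:change} still holds.

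For factorization, expand $f_G^{|G|}$ without collecting terms. There is one term for each assignment of multiplicities on $G$ that obeys the bounds and the meanings in Table~\ref{tab:bags}, and its exponent of $z_{v,G}$ is $\sum_{e\in G}v(e)$. Our check of Table~\ref{tab:bags} was made entity by entity, so it still applies outside the classes. All encoded sizes are correct, and the sound bounds exclude no solution. The terms accepted by $A$ therefore correspond bijectively to the solutions, and both divisors equal $1$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{The Original Proof}

The language, the compiler, the decoder's factorials, and the results proved above are all due to Wang et al.~\cite{cofola}, whose work follows the counting language CoLa~\cite{cola}. We use the version of their paper that has six object types. Several steps of our argument also come from theirs. These are the expansion of the weights, the pigeonhole argument for $F$, the remark that nonempty set parts are distinct, the final division, and the sum and product rules. The ideas behind Section~\ref{sec:variants} are theirs too. Like them, we must inspect every encoding rule. A solution with sorted slots is what they call a labelled structure.

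What we add is to treat the order $L$ as one more sort and to change all variables at once. This removes three pieces of their argument.
\begin{itemize}
\item Their Lemma~2 tracks, by induction, the number of extensions of a partial representation. We only check that conditions are equivalent. In Section~\ref{sec:proof}, the order of declarations serves only to show that $R_v\subseteq\pent(v)$.
\item Their Proposition~5 shows that permuting slot labels preserves satisfaction and stays within a branch, and their label-forgetting map uses a canonical enumeration of the parts. We never pass from one labelling to another, and need neither.
\item Their Lemmas~2 and~3 count the fibres of two maps, which are then composed. Both counts are cases of our Lemma~\ref{lem:ties}, which does not mention models.
\end{itemize}
Wang et al.\ also verify that their particular analysis and rewrites meet hypotheses (i) and (ii). Their theorem assumes these hypotheses, as ours does. We do not reprove that verification, and we do not count its absence as a simplification.

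\subsection{Count-Preserving Translations}

Conjure~\cite{conjure} breaks the symmetries introduced by each refinement step, whereas Cofola keeps some symmetries and divides them out. Compilers from probabilistic programs to weighted model counting have been proved correct by structural induction~\cite{dice} and by showing that the source and target have the same models~\cite{problog}. Our proof is of the second kind. Eliminating defined variables without changing a model count is a standard device~\cite{definability}. Reading a list as an ordered set of positions with unary labels goes back to B\"uchi~\cite{buchi}, and ordering objects in order to divide by the number of orders is textbook enumeration~\cite{stanley}.

\subsection{Lifted Model Counting}

Division by factorials appears in Ku\v{z}elka's elimination of counting quantifiers~\cite{kuzelka}, which also uses weights to track predicate cardinalities. WFOMC with a linear order axiom was studied by T\'oth and Ku\v{z}elka~\cite{linear}. T\'oth et al.~\cite{ordered} treat successor relations and show that two linear orders make the problem hard. These results explain the design of the encoding, but our proof does not depend on them.

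\section{Conclusion}\label{sec:conclusion}

We have reproved that the Cofola compiler counts supported programs exactly, given sound analysis, solution-preserving preprocessing, and an exact backend. The compiled instance describes a solution and a sorting, and the decoder divides by the number of sortings. The argument concerns the specified compiler rather than its implementation, and it says nothing about running time. A natural next step is to formalize it in a proof assistant, alongside recent work that turns model counting certificates into Lean theorems~\cite{catcher}.

\end{document}
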